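# Coatom Enumeration in Steiner Triple Systems and Dense Linear Hypergraphs: Tight Bounds under ETH and SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Steiner triple system, the coatoms of the associated hypergraph Horn function are the maximal proper subsystems. We study the time needed to list them. Fix $t\ge7$ and put $k=\lfloor\log_2(t+1)\rfloor$. We give a randomized enumerator that takes $O(n^k)$ time on systems with $n$ points and at most $t$ coatoms. Under the randomized Strong Exponential Time Hypothesis, no enumerator achieves $O(n^{k-\varepsilon})$ for any $\varepsilon>0$. Under the Exponential Time Hypothesis (ETH), the optimal time for Steiner triple systems in general is $n^{\Theta(\log n)}$, even on inputs with at most $n$ coatoms.

We then consider linear three-uniform hypergraphs in which every point lies in at most $d(n)$ uncovered pairs. For efficiently computable $d$ satisfying a doubling condition, the optimal time under ETH is $2^{\Theta(d(n)+\log^2n)}$. For $d(n)=n^\varepsilon$, there is no output-polynomial algorithm unless $\mathsf P=\mathsf{NP}$. Finally, we show unconditionally that the largest number of maximal subsystems in a Steiner triple system of order $2^m-1$ is $2^{m^2/4+O(m)}$.

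## 1 Introduction

Bérczi, Boros, and Makino [2] associate with a hypergraph $\mathcal H\subseteq2^V$ the definite Horn CNF
$$\Phi_{\mathcal H}=\bigwedge_{E\in\mathcal H}\ \bigwedge_{v\in E}\bigl((E\setminus\{v\})\to v\bigr).$$
Its models are called *closed sets*, and the maximal closed sets other than $V$ are its *coatoms*. In coding theory, the complements of the coatoms are known as minimal stopping sets.

Zhu [18] proved that coatoms cannot be listed in output-polynomial time unless $\mathsf P=\mathsf{NP}$, even in three-uniform hypergraphs of maximum element frequency three. Together with algorithms for rank two and frequency two, this classifies the problem under upper bounds on rank and frequency. Zhu also asked whether hardness persists for linear three-uniform hypergraphs.

In this paper, we determine how dense a linear three-uniform hypergraph can be before hardness weakens, and how much hardness remains. We measure density by the *deficiency*, the largest number of uncovered pairs through one point. A bound on deficiency is a lower bound on element frequency. The hypergraphs of deficiency zero are the Steiner triple systems, and their closed sets are their subsystems.

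A Steiner triple system of order $n$ has only $n^{O(\log n)}$ subsystems, because each has a generating set of logarithmic size. This fact underlies Miller's isomorphism test [16] and the subdesign algorithms of Colbourn, Colbourn, and Stinson [6]. Generation problems for quasigroups are studied by Collins et al. [8]. These results do not decide whether the maximal subsystems can be listed in output-polynomial time. The reduction in [18] does not extend to this setting either. It relies on stopping sets of constant size, whereas a nonempty stopping set of a Steiner triple system contains more than half of the points.

Several lower bounds for neighboring enumeration problems have appeared recently. Babin [1] treats irreducible closed sets of implicational bases, and Defrain, Jazeron, and Makino [9] treat maximal satisfiable Horn subformulas. Kobayashi, Kurita, and Wasa [13] prove a quasi-polynomial lower bound for hypergraph dualization under ETH. Bernasconi et al. [3] give algorithms for listing vector spaces contained in a prescribed set, a task close to the coset problem used below. None of these results concerns the classes studied here.

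Our first representation theorem converts a constraint system into a Steiner triple system. For a chosen $k\ge3$, the target has $2^k-1$ explicitly known coatoms and exactly one further coatom for each solution. For constraints of bounded arity, a target of order $n$ can encode almost $k\log_2 n$ Boolean variables. A sampling algorithm matches the resulting lower bound. Thus, under randomized SETH, the optimal exponent of randomized enumeration on systems with at most $t$ coatoms is exactly $\lfloor\log_2(t+1)\rfloor$, for every fixed $t\ge7$.

The underlying construction also gives systems with $n^{(1/4-o(1))\log_2n}$ maximal subsystems, and the constant $1/4$ is optimal. By comparison, a group of order $n$ has $O(n^{3/2})$ maximal subgroups [15].

Our second representation theorem places the model poset of a Horn CNF with nonempty premises inside an arbitrarily large linear three-uniform hypergraph. The deficiency is linear in the length of the formula, and there are exactly seven additional coatoms. It follows that Zhu's lower bound holds for linear three-uniform hypergraphs in which every frequency is at least $(n-1-n^\varepsilon)/2$. For deficiency $n^{o(1)}$, the associated decision problems are no longer $\mathsf{NP}$-hard, unless $\mathsf{NP}$ has subexponential algorithms. Table 1 collects the bounds.

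**Table 1.** Enumeration time for linear three-uniform hypergraphs with $n$ points and $N$ coatoms. Here $t\ge7$ and $\varepsilon>0$ are fixed, $k=\lfloor\log_2(t+1)\rfloor$, and $d$ is regular in the sense of Section 5.3.

| Inputs | Upper bound | Lower bound |
|---|---|---|
| Steiner, $N\le t$ | $O(n^k)$ randomized; $O(n^{k+2})$ deterministic | no $O(n^{k-\varepsilon})$ under (randomized) SETH |
| Steiner | $n^{\frac14\log_2 n+O(1)}$ | $n^{\Omega(\log n)}$ under ETH, even for $N\le n$; not in $\mathsf{OutputP}$ unless $\mathsf{FPT}=\mathsf{W}[1]$ |
| Deficiency at most $d(n)$ | $4^{d(n)}n^{O(\log n)}$ | $2^{\Omega(d(n)+\log^2n)}$ under ETH, even for $N\le n$ |
| Deficiency at most $n^\varepsilon$ | $2^{O(n^\varepsilon)}$ | not in $\mathsf{OutputP}$ unless $\mathsf P=\mathsf{NP}$ |

Section 2 gives the definitions and conventions. Section 3 proves the first representation theorem, and Section 4 derives its consequences for Steiner triple systems. Section 5 treats general deficiency, and Section 6 lists the remaining gaps. Appendix A supplies the hard Horn formulas.

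## 2 Preliminaries

We first record a growth property of closed sets and then specify the computational problems. All logarithms have base two.

### 2.1 Linear triple systems and their closed sets

A set $M\subseteq V$ is closed in a hypergraph $\mathcal H$ exactly when no hyperedge has precisely one element outside $M$. Intersections of closed sets are closed. We write $\operatorname{cl}(Y)$ for the least closed set containing $Y$.

A *linear triple system* is a three-uniform hypergraph in which any two points lie in at most one hyperedge, or *triple*. Throughout, $n=|V|\ge3$. Distinct points $x,y$ are *collinear* if they lie in a triple, and its third point is then denoted by $x\circ y$. The *deficiency* $\delta(\mathcal H)$ is the largest number of other points with which one point is not collinear. The minimum element frequency is therefore $(n-1-\delta(\mathcal H))/2$. A *Steiner triple system* is a linear triple system of deficiency zero.

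**Lemma 2.1.** *Let $C$ be closed in a linear triple system, and let $x\notin C$ be collinear with $j$ points of $C$. Then $|\operatorname{cl}(C\cup\{x\})|\ge|C|+1+j$. In a Steiner triple system, closed sets $C\subsetneq M$ satisfy $|M|\ge2|C|+1$.*

*Proof.* The $j$ points $x\circ y$ with $y\in C$ are distinct and differ from $x$. None belongs to $C$, since otherwise $x\in C$. In a Steiner triple system, take $x\in M\setminus C$ and $j=|C|$. ∎

### 2.2 Computational problems and complexity conventions

We use the three problems of [18].

- *Enumeration* asks for all coatoms, each exactly once.
- The *incremental problem* asks whether a given list consists of coatoms and omits a coatom.
- The *extension problem* asks whether some coatom contains one given set and avoids another.

The class $\mathsf{OutputP}$ consists of the enumeration problems solvable in time polynomial in the combined input and output length.

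An *enumerator for a class* must be correct on every input in that class, even when its running time is bounded only on inputs with few coatoms. A randomized enumerator must produce the correct list with probability at least $2/3$.

We work on a word RAM. After the operation $\circ$ has been tabulated in $O(n^2)$ time, forward chaining computes a closure of size $c$ in $O(c^2+1)$ time. A coatom can then be verified in $O(n^3)$ time. Within the same time, a proper closed set can be extended to a coatom: try each point once, and keep it if the closure remains proper [18, Lemma 4.1 and Proposition 4.2].

By the sparsification lemma [10], ETH implies that for some $\gamma>0$, 3-SAT with $s$ clauses cannot be decided in $O(2^{\gamma s})$ time. The Strong Exponential Time Hypothesis (SETH) asserts that for each $\gamma>0$, there is a $w$ such that $w$-SAT on $\nu$ variables cannot be decided in $O(2^{(1-\gamma)\nu})$ time. Its randomized version also excludes bounded-error algorithms.

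Our reductions produce a hypergraph and a list of coatoms that is complete exactly when the source is a no-instance. Suppose that an enumerator takes at most $T$ steps on the hypergraphs arising from no-instances. Run it for $T$ steps, and answer no exactly when it has halted with as many outputs as the list has members. This decides the source problem. We call this standard device [14] the *clock argument*.

## 3 A representation of constraint systems by Steiner triple systems

We start with a binary projective space and replace $k$ of the Latin squares inside it. Such replacements are classical in product constructions for triple systems [7]. Here they are chosen so that all coatoms can be described.

### 3.1 Twisted projective systems

Let $k\ge3$, let $P=\mathbb F_2^k$ have standard basis $p_1,\dots,p_k$, and let $A$ be a finite vector space over $\mathbb F_2$. A *line* of $P$ is a set $\{u,v,u+v\}$ of three distinct nonzero vectors. Put
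$$V=(P\times A)\setminus\{(0,0)\}.$$
The three-element subsets of $V$ with sum zero form a Steiner triple system. Its triples are of three kinds.

- A *base* triple lies in $\{0\}\times A$.
- A *vertical* triple has the form $\{(0,y),(u,x),(u,x+y)\}$ with $u\ne0$ and $y\neq 0$.
- A *horizontal* triple has first coordinates forming a line of $P$.

Let $\Pi=(\Pi_1,\dots,\Pi_k)$ be a tuple of partitions of $A$. Choose a permutation $\pi_i$ of $A$ whose cycles are the blocks of $\Pi_i$. With indices modulo $k$, call the $k$ distinct lines $\ell_i=\{p_i,p_{i+1},p_i+p_{i+1}\}$ *twisted*. Replace the horizontal triples over $\ell_i$ by
$$\{(p_i,x),\ (p_{i+1},y),\ (p_i+p_{i+1},\pi_i(x)+y)\},\qquad x,y\in A.\tag{1}$$
The new triples cover the same pairs as the old ones, each once. We obtain a Steiner triple system $\mathcal T(\Pi)$, and we continue to call the triples (1) horizontal.

For $M\subseteq V$ and $u\in P$, let $M_u=\{x:(u,x)\in M\}$. Call $M$ *spanning* if $M_u\ne\varnothing$ for every $u\ne0$.

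A tuple $\mathbf C=(C_1,\dots,C_k)$ is *admissible* if its members are cosets of one subspace $B\le A$ and each $C_i$ is a union of blocks of $\Pi_i$. For such a tuple, define
$$M(\mathbf C)=\Bigl\{(u,x)\in V: x\in B+\sum_{i:u_i=1}C_i\Bigr\}.$$
This set consists of the nonzero vectors of a subspace of $P\times A$. It determines $\mathbf C$, and it equals $V$ exactly when $B=A$.

**Lemma 3.1.** *A spanning set $M$ is closed under the horizontal triples of $\mathcal T(\Pi)$ if and only if some admissible tuple $\mathbf C$ satisfies $M_u=M(\mathbf C)_u$ for every $u\ne0$.*

*Proof.* Suppose that $M$ is spanning and closed under the horizontal triples. On any line $\{u,v,u+v\}$, fixing an element of $M_v$ gives an injection from $M_u$ to $M_{u+v}$. Hence all $M_u$ with $u\ne0$ have the same size.

If the line is not twisted, then $M_u+y=M_{u+v}$ for every $y\in M_v$. The subspace $\{b:M_u+b=M_u\}$ therefore contains all sums of two elements of $M_v$, so it has at least $|M_u|$ elements. Since $M_u$ is a union of its cosets, $M_u$ is a single coset. The sets $M_{u+v}$ and $M_v$ are translates of $M_u$.

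The all-ones vector lies on no twisted line, because $k\ge3$. The lines through it show that all $M_u$ with $u\ne0$ are cosets of one subspace $B$. Define $\sigma:P\to A/B$ by $\sigma(0)=0$ and $\sigma(u)=M_u$ otherwise. The values of $\sigma$ sum to zero on every untwisted line.

Consider a twisted line $\{p,q,p+q\}$, where $p,q$ are basis vectors, and take a third basis vector $r$. The lines
$$\{p,\ q+r,\ p+q+r\},\qquad\{q,\ p+r,\ p+q+r\},\qquad\{p+q,\ q+r,\ p+r\}$$
are untwisted, since each contains at most one basis vector. Adding their three relations gives $\sigma(p)+\sigma(q)+\sigma(p+q)=0$. Thus $\sigma$ is linear.

Put $C_i=M_{p_i}$. Closure under (1) gives $\pi_i(C_i)+C_{i+1}\subseteq C_i+C_{i+1}$, and hence $\pi_i(C_i)\subseteq C_i$. So $C_i$ is a union of cycles of $\pi_i$, and $\mathbf C$ is admissible. Linearity of $\sigma$ gives $M_u=M(\mathbf C)_u$ for $u\ne0$.

Conversely, $M(\mathbf C)$ is closed under all triples with sum zero. Admissibility means that $x\in C_i$ if and only if $\pi_i(x)\in C_i$. Hence (1) meets $M(\mathbf C)$ in as many points as the zero-sum triple obtained by replacing $(p_i,x)$ with $(p_i,\pi_i(x))$. Horizontal triples contain no point of $\{0\}\times A$, so the conclusion also holds for $M$. ∎

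For a linear hyperplane $H$ of $P$, put $K_H=(H\times A)\cap V$. We call these $2^k-1$ sets *standard*. The next lemma allows for the modifications made in Section 5.

**Lemma 3.2.** *Let $\mathcal H$ be a linear triple system on $V$ containing all horizontal triples of $\mathcal T(\Pi)$. Suppose that each of its other triples is vertical or lies in $\{0\}\times A$. Then its coatoms are the standard sets and the maximal spanning proper closed sets.*

*Proof.* The first coordinates of every triple sum to zero, so each $K_H$ is closed. If $M$ is closed, the horizontal triples show that $\{0\}\cup\{u:M_u\ne\varnothing\}$ is a subspace of $P$. Thus $M$ is spanning or is contained in a standard set.

A closed set properly containing $K_H$ is spanning. By Lemma 3.1, all its sets $M_u$ with $u\ne0$ have size $|A|$, so it equals $V$. Hence $K_H$ is a coatom. The remaining assertion follows because supersets of spanning sets are spanning. ∎

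**Lemma 3.3.** *The spanning closed sets of $\mathcal T(\Pi)$ are exactly the sets $M(\mathbf C)$ with $\mathbf C$ admissible.*

*Proof.* Base and vertical triples have sum zero, so $M(\mathbf C)$ is closed by Lemma 3.1. Conversely, let $M$ be spanning and closed, and take $\mathbf C$ and $B$ from that lemma. Fix $x\in C_1$. For $y\ne0$, the vertical triple through $(0,y)$ and $(p_1,x)$ shows that $y\in M_0$ exactly when $x+y\in C_1$. Hence $M_0=B\setminus\{0\}$ and $M=M(\mathbf C)$. ∎

### 3.2 Encoding assignments as cosets

Let $h,w\ge1$ and $\beta\ge2$. A *constraint system* $I$ has $kh$ variables over $\Sigma=\mathbb F_2^\beta$. Each constraint $Q$ specifies a $w$-tuple of variables, with repetitions allowed, and a relation $R_Q\subseteq\Sigma^w$ given by its table. We write an assignment as $\alpha=(\alpha_1,\dots,\alpha_k)$, where each $\alpha_i$ belongs to $D=\Sigma^h$.

The coset $C_i$ will store $\alpha_i$. The partitions will copy this information into the common subspace $B$, so that constraints involving different $\alpha_i$ can be tested within one coset.

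Let $E$ be any finite $\mathbb F_2$-space containing $\Sigma^w$, and let $J$ be the space of binary $w\times h$ matrices. A matrix $Y\in J$ acts as a linear map from $D$ to $\Sigma^w\le E$. For $X=(X_1,\dots,X_k)\in J^k$, put
$$X\alpha=\sum_{i=1}^kX_i\alpha_i.$$
For each constraint $Q$, let $X_Q\in J^k$ select its variables, so that $\alpha$ satisfies $Q$ exactly when $X_Q\alpha\in R_Q$. Write $\iota_i(Y)\in J^k$ for the tuple with $Y$ in position $i$ and zero elsewhere.

Set $A=J^k\times D\times E$. Call $(X,a,e)\in A$ *bad* if either

- $X=0$ and $e\ne0$, or
- $X=X_Q$ and $e\notin R_Q$ for some constraint $Q$.

For each $i$, the additive group $J$ acts on $A$ by
$$(X,a,e)\longmapsto(X+\iota_i(Y),\ a,\ e+Ya),\qquad Y\in J.\tag{2}$$
Obtain $\Pi_i$ from the orbit partition by merging all orbits that contain a bad element into one block. For an assignment $\alpha$, define
$$B^\alpha=\{(X,0,X\alpha):X\in J^k\},\qquad C_i^\alpha=\{(X,\alpha_i,X\alpha):X\in J^k\}.$$

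**Lemma 3.4.** *If $\alpha$ is a solution of $I$, then $\mathbf C^\alpha=(C_1^\alpha,\dots,C_k^\alpha)$ is admissible.*

*Proof.* Each $C_i^\alpha$ is a coset of the subspace $B^\alpha$. It is invariant under (2), since $(X+\iota_i(Y))\alpha=X\alpha+Y\alpha_i$. It contains no bad element, since $0\alpha=0$ and $X_Q\alpha\in R_Q$ for every $Q$. It is therefore a union of blocks of $\Pi_i$. ∎

**Lemma 3.5.** *Every admissible tuple with $B\ne A$ equals $\mathbf C^\alpha$ for a solution $\alpha$ of $I$.*

*Proof.* Choose an element of each $C_i$, and call its middle coordinate $\alpha_i$. Since $C_i$ is invariant under (2), we have $(\iota_i(Y),0,Y\alpha_i)\in B$ for every $Y\in J$. Summing over $i$ gives $B^\alpha\le B$.

Suppose that some $C_i$ contains a bad element. It then contains all bad elements, including every $(0,a,e)$ with $e\ne0$. Since $|E|\ge4$, every vector of $E$ is a sum of two nonzero vectors. Taking differences gives $\{0\}\times D\times E\le B$. Together with $B^\alpha\le B$, this forces $B=A$. Hence no $C_i$ contains a bad element.

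Adding a suitable vector of $B^\alpha$ to the chosen element of $C_i$ gives an element $(0,\alpha_i,e)$. It is not bad, so $e=0$. Thus $C_i^\alpha\subseteq C_i$. In particular, no $(X_Q,\alpha_1,X_Q\alpha)$ is bad, so $\alpha$ is a solution.

It remains to prove that $B=B^\alpha$. Otherwise, reduction modulo $B^\alpha$ gives a nonzero vector $(0,a,e)\in B$. Then $(0,\alpha_1+a,e)\in C_1$, so $e=0$ and $a\ne0$. Applying (2) at this element gives
$$(\iota_1(Y),0,Y\alpha_1+Ya)\in B,$$
and therefore $(0,0,Ya)\in B$, for every $Y\in J$. Choose $Y$ with $Ya\ne0$. Then $C_1$ contains the bad element $(0,\alpha_1,Ya)$, a contradiction. ∎

### 3.3 The representation theorem

**Theorem 3.6.** *Let $k\ge3$, $h,w\ge1$, and $\beta\ge2$. Let $I$ be a constraint system with $kh$ variables over $\mathbb F_2^\beta$ and $s$ constraints of arity $w$. For every integer*
$$m\ge k(1+wh)+(h+w)\beta,$$
*one can construct a Steiner triple system of order $n=2^m-1$ in time $(n^2+sn)\log^{O(1)}n$, with the following properties.*

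1. *Its coatoms are the $2^k-1$ standard sets and exactly one further set for each solution of $I$.*
2. *A specified point belongs to all standard coatoms and to no other coatom.*

*Proof.* Take $\dim E=m-k-kwh-h\beta\ge w\beta$, and form $\mathcal T(\Pi)$ as above. By Lemmas 3.3–3.5, its spanning proper closed sets are the sets $M(\mathbf C^\alpha)$ for the solutions $\alpha$. These sets are distinct and all have size $2^{k+kwh}-1$, so they are pairwise incomparable. Lemma 3.2 gives the first property. For the second, take the point $(0,(0,0,e))$ with any $e\ne0$.

Marking the bad elements requires at most $n$ table entries per constraint. Each orbit of (2) has a unique representative with $X_i=0$, computable from any of its elements in $\log^{O(1)}n$ time. This gives the partitions and permutations, after which the $O(n^2)$ triples are written directly. ∎

## 4 Complexity consequences

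We first show that the time needed to find another coatom is governed by the number already found. We then prove a matching lower bound and estimate the largest possible number of coatoms.

### 4.1 Finding a further coatom

**Lemma 4.1.** *Let $M$ be a nonempty closed set of a Steiner triple system, and let $K_1,\dots,K_t$ be closed proper subsets of $M$, with repetitions allowed.*

1. *If $t\ge1$, at least $2^{-t}|M|$ points of $M$ lie in fewer than $t/2$ of these sets.*
2. *If $t\le2^{k+1}-2$, at least a $4^{-t}$ fraction of the tuples in $M^k$ are contained in no $K_i$.*

*Proof.* We prove the first statement by induction on $t$. If all $K_i$ coincide, more than half of $M$ lies outside them by Lemma 2.1.

Otherwise, some point $x$ lies in exactly $s$ of the sets, where $0<s<t$. By induction, at least $2^{-s}|M|$ points $y\in M$ lie in fewer than $s/2$ of these $s$ sets. Such a point differs from $x$. A set containing $x$ contains both or neither of $y$ and $x\circ y$. A set not containing $x$ contains at most one of them. The two points therefore have fewer than $s+(t-s)=t$ memberships in total, so one of them has fewer than $t/2$. Each point is obtained from at most two choices of $y$. This gives at least $2^{-s-1}|M|\ge2^{-t}|M|$ points.

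For the second statement, choose the entries successively and uniformly from $M$. Let $t_j$ count the sets containing the first $j$ entries. If $t_j>0$, then $t_{j+1}<t_j/2$ with conditional probability at least $2^{-t_j}$. This happens at every step with $t_j>0$ with probability at least $2^{-(t+t/2+\cdots)}=4^{-t}$. In that event, induction gives $t_j\le2^{k+1-j}-2$ for $j\le k$, so $t_k=0$. ∎

**Theorem 4.2.** *The $N$ coatoms of a Steiner triple system can be listed deterministically in time $N^{O(1)}n^{\lfloor\log(N+1)\rfloor+2}$, up to a constant factor. For every fixed $t\ge7$, there is a randomized enumerator for Steiner triple systems that takes $O(n^{\lfloor\log(t+1)\rfloor})$ time whenever $N\le t$.*

*Proof.* Suppose that $j$ coatoms have been found. Call a tuple of points *useful* if its closure is proper and it is contained in none of these coatoms. A useful tuple extends to a new coatom in $O(n^3)$ time.

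If $M$ is an unlisted coatom, the listed ones intersect it in closed proper subsets. By Lemma 4.1, $M$ contains a useful tuple of length $\lfloor\log(j+1)\rfloor$. Testing all tuples of that length therefore finds a new coatom or proves the list complete. This gives the deterministic bound.

Now fix $t\ge7$, put $k=\lfloor\log(t+1)\rfloor\ge3$, and assume $j\le t$. For each power of two $c$ with $1\le c<2n$, draw
$$\bigl\lceil4^t(2n/c)^k\bigr\rceil$$
independent uniform tuples from $V^k$. Test each for usefulness, abandoning its closure computation as soon as more than $c$ points appear. The total time is
$$O\Bigl(\sum_c(n/c)^kc^2\Bigr)=O(n^k).$$

If an unlisted coatom $M$ exists, consider the value $c$ with $c/2<|M|\le c$. By Lemma 4.1, each draw is a useful tuple inside $M$ with probability at least $4^{-t}(c/2n)^k$. The closure computation of such a tuple is not abandoned. The search thus succeeds with probability greater than $1/2$.

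A constant number of repetitions reduces the failure probability below $1/(3(t+1))$. Stop when these repetitions find nothing. If $t+1$ coatoms are found, continue with the deterministic algorithm. There are at most $t+1$ randomized rounds, which proves the error and time bounds. ∎

### 4.2 Hardness transfer from satisfiability

**Theorem 4.3.** *Fix $t\ge7$ and $\varepsilon>0$, and put $k=\lfloor\log(t+1)\rfloor$. Under SETH, no enumerator for Steiner triple systems takes $O(n^{k-\varepsilon})$ time on all inputs with at most $t$ coatoms. Under randomized SETH, the same holds for randomized enumerators.*

*Proof.* We may assume $\varepsilon\le1$. Fix a clause width $w$ and put $h=\lceil wk/\varepsilon\rceil$. Let $F$ be a $w$-CNF on $\nu$ variables. Divide its variables into $kh$ groups of at most
$$\beta=\max\{2,\lceil\nu/(kh)\rceil\}$$
bits, padding each group to $\beta$ bits. Regard each group as one variable over $\mathbb F_2^\beta$; compare the grouping reductions in [17]. Each clause becomes a constraint of arity $w$.

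Apply Theorem 3.6 with the least permitted $m$. Since $k,h,w$ are constants,
$$n=O\bigl(2^{(1+w/h)\nu/k}\bigr)=O\bigl(2^{(1+\varepsilon/k)\nu/k}\bigr).$$
The $2^k-1\le t$ standard coatoms form the complete list exactly when $F$ is unsatisfiable. The construction takes $n^2\nu^{O(1)}$ time, and $k-\varepsilon\ge2$. The clock argument therefore decides $F$ in time
$$n^{k-\varepsilon}\nu^{O(1)}\le2^{(1-\varepsilon^2/k^2)\nu}\nu^{O(1)}.$$
The saving $\varepsilon^2/k^2$ does not depend on $w$, contradicting the corresponding version of SETH. ∎

A parameterized assumption already excludes output-polynomial time.

**Corollary 4.4.** *Unless $\mathsf{FPT}=\mathsf W[1]$, coatom enumeration for Steiner triple systems is not in $\mathsf{OutputP}$.*

*Proof.* For $k\ge3$, express the $\mathsf W[1]$-complete problem $k$-Clique on a $\nu$-vertex graph by $k$ variables, with an adjacency constraint on each pair. Theorem 3.6 applies with $h=1$, $w=2$, and $\beta=\max\{2,\lceil\log\nu\rceil\}$, giving $n=O(8^k\nu^3)$. A no-instance yields only $2^k-1$ coatoms. By the clock argument, an output-polynomial enumerator would solve $k$-Clique in $2^{O(k)}\nu^{O(1)}$ time. ∎

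### 4.3 The number of coatoms

The upper bound below is a version of the generator count used for subgroups [4] and Latin subsquares [5]. The lower bound shows that maximal subsystems alone attain its leading term.

**Theorem 4.5.** *A Steiner triple system of order $n$ has at most $(n+1)2^{(m+1)^2/4}$ closed sets, where $m=\log(n+1)$. For every integer $m\ge5$, some Steiner triple system of order $2^m-1$ has more than $2^{\lfloor(m-1)^2/4\rfloor}$ coatoms.*

*Proof.* Start from the empty set. Repeatedly add a uniformly random point outside the current closed set and take the closure, until $V$ is reached. Fix a closed set $M$, and put $\rho=\log(|M|+1)$. While the current set is $C\subsetneq M$, Lemma 2.1 shows that the next point lies in $M$ with probability
$$\frac{|M|-|C|}{n-|C|}\ge2^{\rho-m-1}.$$
Each step at least doubles $|C|+1$. The process therefore visits $M$ with probability at least $2^{-\rho(m+1-\rho)}\ge2^{-(m+1)^2/4}$. It visits at most $n+1$ sets, which proves the upper bound.

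For the lower bound, put $b=\lfloor(m-1)/2\rfloor\ge2$, $k=m-b\ge3$, and $A=\mathbb F_2^b$. Let $\Pi_1=\{\{0\},A\setminus\{0\}\}$, and let the other partitions consist of singletons. The set $A\setminus\{0\}$ is not a coset. Hence an admissible tuple with $B\ne A$ has $C_1=\{0\}$ and arbitrary singletons $C_2,\dots,C_k$. By Lemmas 3.2 and 3.3, these give $2^{b(k-1)}=2^{\lfloor(m-1)^2/4\rfloor}$ coatoms in addition to the standard ones. ∎

## 5 Deficiency thresholds

We now allow uncovered pairs. We bound the number of closed sets in terms of the deficiency, and then embed Horn formulas whose length is proportional to it.

### 5.1 Counting closed sets

The following proof uses the fingerprint method of Kleitman and Winston [12].

**Proposition 5.1.** *A linear triple system of deficiency $\delta$ has at most $4^\delta n^{O(\log n)}$ closed sets. Its coatoms can be listed in $4^\delta n^{O(\log n)}$ time and polynomial space. For $\delta=0$, the time is $n^{\frac14\log n+O(1)}$.*

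*Proof.* For a nonempty closed set $C$, let $W(C)$ consist of the points outside $C$ that are collinear with fewer than $|C|/2$ points of $C$. Counting uncovered pairs between these two sets gives $|W(C)|\le2\delta$.

Let $M$ be nonempty and closed, and start with a singleton $C\subseteq M$. While $M$ has a point outside $C\cup W(C)$, add that point to $C$ and take the closure. By Lemma 2.1, each step multiplies $|C|$ by at least $3/2$. The final set $C$ has at most $1+\log_{3/2}n$ generators and satisfies
$$C\subseteq M\subseteq C\cup W(C).$$
There are $n^{O(\log n)}$ choices for $C$ and at most $4^\delta$ choices for $M\setminus C$.

A closed set containing $Y$ and avoiding $Y'$ exists exactly when $\operatorname{cl}(Y)\cap Y'=\varnothing$. Backtracking with this test lists all closed sets with polynomial delay and polynomial space. We output those that are coatoms. For $\delta=0$, use the count in Theorem 4.5. ∎

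### 5.2 Embedding Horn model posets

Let $\Gamma$ be a Horn CNF without repeated clauses, all of whose premises are nonempty. Negative clauses are allowed. Let $L\ge1$ be its total number of variables, clauses, and literal occurrences.

We use the following result of Zhu [18, Theorem 3.11, Corollary 3.12, and the proof of Lemma 3.7]. In $O(L)$ time, one can construct a hypergraph $\mathcal C(\Gamma)$ of incidence length $O(L)$, with hyperedges of size two or three, on a set $U$ containing the variables of $\Gamma$. Restriction to these variables is an inclusion-order isomorphism from its proper closed sets onto the models of $\Gamma$. Moreover, there is an element $r\in U$ such that a closed set is proper exactly when it omits $r$.

We first make this hypergraph linear, using a variant of the incidence splitting in [18]. Introduce a copy $v_E$ for each incidence $v\in E\in\mathcal C(\Gamma)$. Let $Z$ consist of $U$ and these copies, and let $S=\{s_1,s_2,s_3\}$ be three new points. Define a system $\mathcal L$ on $Z\cup S$ as follows.

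1. Arrange each $v\in U$ and its copies in a path. Extend the consecutive edges of the path to triples by adding $s_1$ and $s_2$ alternately.
2. For each hyperedge $E=\{u,v\}$, add $\{u_E,v_E,s_3\}$.
3. For each hyperedge $E=\{u,v,w\}$, add $\{u_E,v_E,w_E\}$.

No pair occurs twice, so $\mathcal L$ is linear. When $S$ is present, the first rule forces membership to be constant on each path, and the other rules reproduce the original hyperedges. Thus, for $Y\subseteq Z$, the set $Y\cup S$ is closed in $\mathcal L$ exactly when $Y$ is the union of the paths indexed by a closed set of $\mathcal C(\Gamma)$. Consequently,
$$\mathcal Y=\{Y\subseteq Z\setminus\{r\}:Y\cup S\text{ is closed in }\mathcal L\}$$
is isomorphic to the model poset of $\Gamma$, by restriction to the variables.

**Theorem 5.2.** *There is an absolute constant $c_0$ with the following property. Given $\Gamma$ as above and $n=2^m-1\ge c_0L$, one can construct in $n^{O(1)}$ time a linear triple system on $n$ points, of deficiency at most $c_0L$, such that:*

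1. *The variables of $\Gamma$ are points of the system. Restriction to them is an inclusion-order isomorphism from the spanning proper closed sets onto the models of $\Gamma$.*
2. *The coatoms are the sets representing maximal models and seven standard sets. Each standard set contains all variables of $\Gamma$.*

*Proof.* Take $k=3$ and $A=\mathbb F_2^{m-3}$. For sufficiently large $c_0$, we have $|A|\ge\max\{16,|Z|+4\}$. Identify each nonzero $y\in A$ with the point $(0,y)$. Choose a two-dimensional subspace $A_0$, identify $S$ with $A_0\setminus\{0\}$, and identify $Z$ with a subset of $A\setminus A_0$.

Let all three partitions be $\{A_0,A\setminus A_0\}$. Since $|A|-4$ is not a power of two, the only admissible tuples are $(A_0,A_0,A_0)$ and $(A,A,A)$. Put $R=(P\times A_0)\cap V$, a set of 31 points. Modify $\mathcal T(\Pi)$ in three steps.

- Delete each base triple with at least two points in $Z\cup S$.
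- Delete each vertical triple $\{y,(u,x),(u,x+y)\}$ with $y\in Z\setminus\{r\}$ and $x\in A_0$.
- Insert the triples of $\mathcal L$.

The first step makes the resulting system $\mathcal H$ linear. Every deleted triple has at least two points in $R\cup Z$. Hence each deleted triple through a given point contains another point of $R\cup Z$, and different triples give different points. It follows that
$$\delta(\mathcal H)\le2(31+|Z|)\le c_0L.$$

We claim that the spanning proper closed sets are precisely the sets $R\cup Y$ with $Y\in\mathcal Y$.

Let $M$ be spanning and closed. By Lemma 3.1, either $M_u=A$ for every $u\ne0$, or $M_u=A_0$ for every $u\ne0$. In the first case, take any nonzero $y\in A$ and choose $x$ with $x,x+y\notin A_0$. This is possible because $|A|>8$. The triple $\{y,(p_1,x),(p_1,x+y)\}$ was retained, so $y\in M$. Thus $M=V$.

In the second case, the vertical triples inside $R$ give $S\subseteq M$. If a nonzero $y\in A$ lies outside $S\cup(Z\setminus\{r\})$, then $\{y,(p_1,0),(p_1,y)\}$ was retained. Its second point belongs to $M$ and its third does not, so $y\notin M$. Hence $M=R\cup Y$ with $Y\subseteq Z\setminus\{r\}$. Closure under $\mathcal L$ gives $Y\in\mathcal Y$.

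Conversely, let $Y\in\mathcal Y$. The set $R\cup Y$ is closed under the horizontal triples by Lemma 3.1, and under $\mathcal L$ by definition. A retained base triple meets it in at most one point. Finally, a vertical triple meeting it in at least two points can be written as $\{y,(u,x),(u,x+y)\}$ with $x\in A_0$ and $y\in S\cup Y$. This triple lies in $R$ if $y\in S$, and was deleted if $y\in Y$. The claim follows.

The first property now follows from the description of $\mathcal Y$, and the second from Lemma 3.2. ∎

### 5.3 Matching lower bounds

Call an integer-valued function $d$ *regular* if it is computable in $n^{O(1)}$ time, satisfies $0\le d(n)\le n$, and satisfies
$$d(2n+1)=O(d(n)+\log^2n).$$
Examples are $0$, $n$, and $\lfloor n^\varepsilon\rfloor$ for rational $0<\varepsilon<1$.

**Theorem 5.3.** *Assume ETH, and let $d$ be regular. There is an $\eta>0$ such that no enumerator for linear triple systems of deficiency at most $d(n)$ takes*
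$$O\bigl(2^{\eta(d(n)+\log^2n)}\bigr)$$
*time on all inputs with at most $n$ coatoms. In particular, the optimal time for this class is $2^{\Theta(d(n)+\log^2n)}$, and for Steiner triple systems it is $n^{\Theta(\log n)}$.*

*Proof.* Let $F$ be a 3-CNF with $s\ge2$ clauses and at most $3s$ variables. Put $g(m)=d(2^m-1)+m^2$. For a sufficiently large absolute constant $c$, choose the least $m\ge1$ with $g(m)\ge2cs$, and set $n=2^m-1$. Regularity gives $g(m)=O(s)$, and hence $n=2^{O(\sqrt s)}$.

Suppose first that $d(n)\ge cs$. Lemma A.1 supplies a Horn CNF $\Gamma_F$ of length $O(s)$. Since $n\ge d(n)\ge cs$, Theorem 5.2 embeds it with deficiency at most $d(n)$. We obtain $s+7\le n$ known coatoms, and there is another exactly when $F$ is satisfiable.

Otherwise, $m^2\ge cs$. Put $k=\beta=\lceil\sqrt{3s}\rceil\ge3$, and divide the variables of $F$ into $k$ groups of $\beta$ bits, with padding. Apply Theorem 3.6 with $h=1$ and $w=3$. Its requirement $m\ge8k$ holds for large $c$. We obtain a Steiner triple system with $2^k-1\le n$ known coatoms, and again there is another exactly when $F$ is satisfiable.

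Both constructions take $2^{O(\sqrt s)}$ time. By the clock argument, the proposed enumerator decides $F$ in time $2^{O(\sqrt s)}+O(2^{\eta g(m)})$. Since $g(m)=O(s)$, this contradicts ETH for sufficiently small $\eta$. Proposition 5.1 gives the matching upper bound. ∎

The last result identifies the range in which $\mathsf{NP}$-hardness survives.

**Corollary 5.4.** *Fix $\varepsilon>0$. For linear triple systems of deficiency at most $n^\varepsilon$, the incremental and extension problems are $\mathsf{NP}$-complete, and enumeration is not in $\mathsf{OutputP}$ unless $\mathsf P=\mathsf{NP}$.*

*For any class of linear triple systems of deficiency $n^{o(1)}$, neither decision problem is $\mathsf{NP}$-hard unless $\mathsf{NP}\subseteq\bigcap_{\gamma>0}\mathsf{DTIME}(2^{n^\gamma})$.*

*Proof.* Both decision problems belong to $\mathsf{NP}$ because coatoms can be verified in polynomial time. We may assume $\varepsilon\le1$. Given a 3-CNF $F$ with $s$ clauses, apply Theorem 5.2 to $\Gamma_F$, choosing $n=2^m-1$ polynomial in $s$ with $n^\varepsilon\ge c_0L$. The list of $s+7$ known coatoms is incomplete exactly when $F$ is satisfiable. By Lemma A.1, this is also equivalent to the existence of a coatom avoiding the point $z$. This proves hardness of both decision problems, and the clock argument gives the enumeration bound.

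For deficiency $n^{o(1)}$, Proposition 5.1 solves both decision problems in time $2^{n^{o(1)}}$ times a polynomial in the input length. Composing with a polynomial-time reduction gives the stated containment. ∎

## 6 Conclusion

Coatom enumeration in linear three-uniform hypergraphs remains hard under $\mathsf P\ne\mathsf{NP}$ when each point lies in only $n^\varepsilon$ uncovered pairs. Under ETH, the optimal time for a regular deficiency bound is $2^{\Theta(d(n)+\log^2n)}$. Lowering the deficiency below $\log^2n$ therefore changes only the constant in the exponent. For Steiner triple systems with at most a fixed number $t\ge7$ of coatoms, randomized SETH determines the randomized exponent exactly.

Two gaps remain. For fixed $t$, the deterministic upper bound exceeds the randomized one by a factor of $n^2$. Also, the constant $1/4$ is sharp for the number of maximal subsystems, but we do not know whether $n^{(1/4-o(1))\log n}$ time is necessary when there are only polynomially many.

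## Appendix A. A Horn family of linear length

The following is the construction of Kavvadias, Sideri, and Stavropoulos [11], as presented in [18, Appendix A]. We adapt it from one-in-three satisfiability to 3-SAT, so that ETH applies directly.

**Lemma A.1.** *From a 3-CNF $F$ with $s\ge1$ clauses, one can construct in polynomial time a Horn CNF $\Gamma_F$ of length $O(s)$ with nonempty premises, a variable $z$, and $s$ distinct maximal models containing $z$. Every other maximal model omits $z$, and such a model exists exactly when $F$ is satisfiable.*

*Proof.* Let $Q_1,\dots,Q_s$ be the clauses of $F$. Take as Horn variables the two literals $x,\bar x$ of each variable occurring in $F$, together with $y_1,\dots,y_s,z$. The clauses of $\Gamma_F$ are
$$\{x,\bar x\}\to z,\qquad\{z,\ell\}\to y_j\quad(\ell\in Q_j),\qquad\{y_j\}\to z,\qquad\{y_1,\dots,y_s\}\to\bot,$$
for all $x$ and $j$.

Let $T_j$ contain all Horn variables except $y_j$ and the literals of $Q_j$. These sets are pairwise incomparable models. A model containing $z$ omits some $y_j$, and hence all literals of $Q_j$, so it is contained in $T_j$. Thus $T_1,\dots,T_s$ are exactly the maximal models containing $z$.

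The models omitting $z$ are the consistent sets of literals. Such a set lies in no $T_j$ exactly when it meets every clause of $F$. A further maximal model therefore exists exactly when $F$ is satisfiable. ∎

## References

1. M. Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.
2. K. Bérczi, E. Boros, and K. Makino. Hypergraph Horn functions. *SIAM J. Discrete Math.* 38, 2024.
3. A. Bernasconi, V. Ciriani, A. Conte, A. L'Episcopo, and G. Punzi. Efficient enumeration of enclosed vector spaces. arXiv:2608.16359, 2026.
4. A. V. Borovik, L. Pyber, and A. Shalev. Maximal subgroups in finite and profinite groups. *Trans. Amer. Math. Soc.* 348, 1996.
5. J. M. Browning, P. J. Cameron, and I. M. Wanless. Bounds on the number of small Latin subsquares. *J. Combin. Theory Ser. A* 124, 2014.
6. C. J. Colbourn, M. J. Colbourn, and D. R. Stinson. The computational complexity of finding subdesigns in combinatorial designs. *Ann. Discrete Math.* 26, 1985.
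7. C. J. Colbourn and A. Rosa. *Triple Systems*. Oxford University Press, 1999.
8. N. A. Collins, J. A. Grochow, M. Levet, and A. Weiß. On the constant-depth circuit complexity of generating quasigroups. arXiv:2402.00133, 2024.
9. O. Defrain, C. Jazeron, and K. Makino. A note on the intractability of enumerating the maximal satisfiable subformulas of a Horn expression. arXiv:2611.14471, 2026.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.
11. D. J. Kavvadias, M. Sideri, and E. C. Stavropoulos. Generating all maximal models of a Boolean expression. *Inform. Process. Lett.* 74, 2000.
12. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.
13. Y. Kobayashi, K. Kurita, and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.
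14. E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.* 9, 1980.
15. M. W. Liebeck, L. Pyber, and A. Shalev. On a conjecture of G. E. Wall. *J. Algebra* 317, 2007.
16. G. L. Miller. On the $n^{\log n}$ isomorphism technique. *Proc. STOC*, 1978.
17. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proc. SODA*, 2010.
18. J. Zhu. Coatom enumeration in hypergraph Horn functions: Rank-three representations of Horn model posets. arXiv:2608.06820, 2026.
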